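# Towards a Simple Learning Guarantee for Macro-AUC oriented Multi-Label Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Label Continual Learning (MLCL), a learner must rank well on imbalanced labels that arrive task by task. Zhang et al. (2025) gave a generalization bound for replay with their Reweighted Label-Distribution-Aware Margin (RLDAM) loss. Their proof uses concentration on dependency graphs, fractional Rademacher complexity, a special contraction inequality, and a sample estimate of the discrepancy distance. In this paper, we give a short proof that needs none of these. It consists of the textbook Rademacher bound for one i.i.d. sample, an elementary averaging lemma, and a one-line observation about the discrepancy. The resulting bound is tighter, and it allows random class counts and arbitrary dependence between tasks. We correct one misprint in the original confidence term and show by an example that a correction is necessary.

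## 1 Introduction

Continual Learning (CL) studies how a model can acquire new tasks without losing old ones. In MLCL, every task brings several new labels, and most labels have far fewer positive than negative instances. Macro-AUC suits this setting because it gives every label the same weight.

To optimize it, Zhang et al. (2025) introduced the RLDAM loss and a memory rule called Weight Retain Updating (WRU). Their main result (Theorem 1 there) bounds the total risk over all tasks seen so far. Its proof treats positive–negative pairs as the training examples. Since these pairs are dependent, the proof imports the graph-based theory of Wu, Li, and Yin (2023) and extends it with a new complexity measure and contraction inequality. It then adds a concentration argument for the discrepancy distance. We know of no other proof.

Two features of the problem allow a shorter route. Firstly, the RLDAM loss is a sum of two univariate terms, so the risk is made of ordinary sample means. Secondly, different tasks use separately constrained weight vectors, so the empirical discrepancy already dominates every difference of empirical risks on one task. What remains is to combine dependent sample means without a union bound, and Jensen's inequality does this.

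Our contributions are as follows. (1) We prove the MLCL guarantee and its batch counterpart from textbook tools, with smaller constants. (2) We justify the confidence factor $\log(6/\delta)$ for any number of dependent tasks and for random class counts, which the original argument leaves implicit. (3) We show that the misprint in the original statement must be corrected, and we clarify the role of the memory.

## 2 Preliminaries

**Notations.** We write $[t]=\{1,\dots,t\}$ and $z_+=\max(z,0)$. Superscripts $i$ and $t$ index tasks. Hilbert spaces are separable and all maps are measurable.

### 2.1 Problem Setup

Task $i\in[t]$ has a set $\mathbb K^i$ of $K^i$ labels, a distribution $P^i$ on $\mathcal X\times\{0,1\}^{\mathbb K^i}$, and a dataset $\mathbb D^i$ of size $n^i$. For $i<t$, the memory keeps a subset $\mathbb M^i\subseteq\mathbb D^i$ of size $\tilde n^i$.

For $k\in\mathbb K^i$, let $P_k^+$ and $P_k^-$ be the laws of $\mathbf x$ given $y_k=1$ and $y_k=0$. Both events have positive probability. Let $N_k^+$ and $N_k^-$ count the corresponding instances in $\mathbb D^i$, and let $\widehat P_k^\pm$ be their empirical distributions. The label-wise imbalance is
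$$\tau_k=\min(N_k^+,N_k^-)/n^i .$$
If some $\tau_k$ is zero, the bounds below are read as $+\infty$ and hold trivially.

Given a kernel $\kappa$ with feature map $\Phi:\mathcal X\to\mathbb H$, the hypothesis class is
$$\mathcal F=\big\{f=(f_k)_k:\ f_k(\mathbf x)=\langle\mathbf w_k,\Phi(\mathbf x)\rangle,\ \|\mathbf w_k\|\le\Lambda\text{ for every label }k\big\}.\tag{1}$$

### 2.2 Evaluation Measure

On task $i$, one minus the population Macro-AUC is
$$R_i^{0/1}(f)=\frac1{K^i}\sum_{k\in\mathbb K^i}\ \Pr_{(\mathbf x^+,\mathbf x^-)\sim P_k^+\times P_k^-}\big[f_k(\mathbf x^+)\le f_k(\mathbf x^-)\big].$$

## 3 Method

This section recalls the method and definitions of Zhang et al. (2025).

### 3.1 The RLDAM Loss

Let $\ell(z)=(1-z)_+$ be the hinge loss. The margins $\Delta_k^\pm>0$ may be constants or functions of $N_k^+$, such as $\lambda/(N_k^+)^{1/4}$. Put
$$\phi_k^\pm(z)=\ell(\pm z-\Delta_k^\pm),\qquad \mathcal L_k^f(\mathbf x^+,\mathbf x^-)=\phi_k^+(f_k(\mathbf x^+))+\phi_k^-(f_k(\mathbf x^-)).$$
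The risk of $f$ and the gap between $f$ and $g$ on task $i$ are
$$R_i(f)=\frac1{K^i}\sum_{k\in\mathbb K^i}\mathbb E_{P_k^+\times P_k^-}\,\mathcal L_k^f,\qquad R_i(f,g)=\frac1{K^i}\sum_{k\in\mathbb K^i}\mathbb E_{P_k^+\times P_k^-}\big|\mathcal L_k^f-\mathcal L_k^g\big|.$$
Replacing $P_k^\pm$ by $\widehat P_k^\pm$ defines $\widehat R_i(f)$ and $\widehat R_i(f,g)$. The discrepancy between two datasets (Definition 3 in their appendix) is
$$\mathtt{disc}(\mathbb D^i,\mathbb D^t)=\sup_{f,g\in\mathcal F}\big|\widehat R_i(f,g)-\widehat R_t(f,g)\big|.\tag{2}$$

A misranked pair has $f_k(\mathbf x^+)\le0$ or $f_k(\mathbf x^-)\ge0$, so its loss is at least $1$. Hence $R_i^{0/1}\le R_i$.

### 3.2 The WRU Memory

WRU stores the counts $N_k^\pm$ and fills $\mathbb M^i$ greedily. Each step adds the instance that brings the positive-to-negative ratios of the memory closest to those of $\mathbb D^i$, in the sum of absolute differences over the labels.

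## 4 Theoretical Analyses

We first give a deviation bound, which contains the batch result, and then the guarantee for MLCL.

**Assumption 1.**

1. The label sets $\mathbb K^1,\dots,\mathbb K^t$ are disjoint.
2. Each $\mathbb D^i$ is an i.i.d. sample from $P^i$, and $\kappa(\mathbf x,\mathbf x)\le(r^i)^2$ on task $i$.
3. For $k\in\mathbb K^i$, the function $\phi_k^\pm$ is $\rho_k^\pm$-Lipschitz and at most $B$ on $[-\Lambda r^i,\Lambda r^i]$.

These conditions follow from Assumptions 1 and 2 of Zhang et al., who take $\rho_k^\pm=1/\Delta_k^\pm$. Different datasets may overlap or depend on each other in any way. Note that $B\ge\phi_k^+(0)\ge1$.

For $\delta\in(0,1)$, the complexity and confidence terms are
$$\epsilon^i=\frac{4\Lambda r^i}{\sqrt{n^i}}\cdot\frac1{K^i}\sum_{k\in\mathbb K^i}\frac{\rho_k^++\rho_k^-}{\sqrt{\tau_k}},\qquad \xi^i=6B\sqrt{\frac{\log(6/\delta)}{2n^i}}\sqrt{\frac1{K^i}\sum_{k\in\mathbb K^i}\frac1{\tau_k}}.\tag{3}$$

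**A misprint.** The original formula for $\xi^i$ has an extra "$\sum_{i=1}^{t-1}\gamma^i$" after $6B$, which reuses the free index $i$. The original proof introduces $\xi^i$ as the confidence term of the batch bound, and that term has no such sum. Thus (3) is the intended quantity. With the extra sum the theorem is false (Appendix C).

**For batch learning.** Let $Z^i=\sup_{f\in\mathcal F}|R_i(f)-\widehat R_i(f)|$.

**Theorem 1 (Weighted deviation bound, full proof in Appendix A).** *Under Assumption 1, fix $b^1,\dots,b^t\ge0$. With probability at least $1-\delta$,*
$$\sum_{i=1}^t b^iZ^i\le\frac12\sum_{i=1}^t b^i(\epsilon^i+\xi^i).$$

For one task, this gives $R^{0/1}(f)\le R(f)\le\widehat R(f)+(\epsilon+\xi)/2$ for all $f\in\mathcal F$. Since $\log(6/\delta)\le4\log(2/\delta)$, the batch theorem of Zhang et al. follows.

**For continual learning.** Below, $f$ is the current model, $F$ is the model after task $t-1$, and $\psi^i=R_i(f,F)$.

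**Theorem 2 (Learning guarantee in MLCL, full proof in Appendix B).** *Under Assumption 1, fix $\alpha^i,\beta^i,\gamma^i\ge0$ with $\alpha^i+\beta^i+\gamma^i=1$ for each $i<t$. Put*
$$G=\widehat R_t(f)+\sum_{i<t}\Big[\gamma^i\widehat R_i(f)+(\alpha^i+\beta^i)R_i(F)+\alpha^i\psi^i+\beta^i\,\mathtt{disc}(\mathbb D^i,\mathbb D^t)\Big].$$
*With probability at least $1-\delta$, simultaneously for all $f,F\in\mathcal F$,*
$$\sum_{i=1}^tR_i(f)\le G+\frac{\epsilon^t+\xi^t}2+\sum_{i<t}\Big(\frac{\gamma^i}2+\beta^i\Big)(\epsilon^i+\xi^i).\tag{4}$$
*On the same event, the bound of Zhang et al. holds:*
$$\begin{aligned}\sum_{i=1}^tR_i(f)\le G+\sum_{i<t}\beta^i\psi^t&+\Big\{\sum_{i<t}\gamma^i\epsilon^i+\epsilon^t+2\sum_{i<t}\beta^i(\epsilon^i+\epsilon^t)\Big\}\\&+\Big\{\sum_{i<t}\gamma^i\xi^i+\xi^t+B\sum_{i<t}\beta^i(\xi^i+\xi^t)\Big\}.\end{aligned}\tag{5}$$
*Both bounds remain valid when $n^i$ is replaced by $\tilde n^i$ in (3) for $i<t$, as in the original statement. This holds for every memory rule, including WRU, and whether $\tau_k$ is computed from the stored counts or from the memory.*

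**Remark.** **(1)** The bounds are uniform in $f$ and $F$, so both may be learned from the data.

**(2)** As in the original display, the empirical risks and the discrepancy refer to $\mathbb D^i$. The original proof treats the memory as an i.i.d. sample. Under that hypothesis, Theorem 2 also applies with $\mathbb M^i$ in place of $\mathbb D^i$ throughout. Some such hypothesis is needed for this substitution, since it can fail for a greedily selected memory (Appendix C).

**(3)** Compared with (5), bound (4) at least halves every complexity term. It also removes $\psi^t$ and the extra factor $B$.

## 5 Related Work

**Continual Learning.** The closest work is Zhang et al. (2025), whose theorem we reprove. The mixture with weights $\alpha^i,\beta^i,\gamma^i$ is due to Shi and Wang (2023), and we keep it. The discrepancy distance and its estimation from samples come from Mansour, Mohri, and Rostamizadeh (2009). Our proof does not need that estimate.

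**Macro-AUC and Imbalanced Learning.** Wu, Li, and Yin (2023) note that a union bound over $K$ labels introduces $\log(K/\delta)$, and they avoid it through a McDiarmid-type inequality for several dependency graphs. Shao and Wu (2025) develop that framework towards fast rates. Zhang and Zhang (2024) also relate Macro-AUC bounds to class imbalance.

Several ingredients of our proof are established. Conditioning on labels is standard for AUC (Agarwal et al. 2005). A reweighted risk is split into two class-conditional parts in, for example, Aghbalou, Portier, and Sabourin (2023). Applying Jensen's inequality to exponential moments of dependent averages goes back to Hoeffding (1963, Section 5). Lemma 2 adapts this last device to random weights.

## 6 Conclusion and Discussion

The learning guarantee for RLDAM in MLCL follows from the one-sample Rademacher bound, one averaging step, and three deterministic inequalities. The argument uses the additive form of the loss and the product form of the class (1), both of which belong to the original setting. Non-additive pairwise losses and learned shared features would need further arguments.

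## References

- Agarwal, S.; Graepel, T.; Herbrich, R.; Har-Peled, S.; and Roth, D. 2005. Generalization bounds for the area under the ROC curve. *JMLR* 6.
- Aghbalou, A.; Portier, F.; and Sabourin, A. 2023. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Mansour, Y.; Mohri, M.; and Rostamizadeh, A. 2009. Domain adaptation: learning bounds and algorithms. *COLT*.
- Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*, 2nd ed. MIT Press.
- Shao, X.; and Wu, G. 2025. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167.
- Shi, H.; and Wang, H. 2023. A unified approach to domain incremental learning with memory: theory and algorithm. *NeurIPS*.
- Wu, G.; Li, C.; and Yin, Y. 2023. Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*.
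- Zhang, Y.; Wu, G.; Wang, B.; Pang, T.; Sun, H.; and Yin, Y. 2025. Towards Macro-AUC oriented imbalanced multi-label continual learning. *AAAI*. arXiv:2412.18231.
- Zhang, Y.-F.; and Zhang, M.-L. 2024. Generalization analysis for multi-label learning. *ICML*.

## Appendix A: Proof of Theorem 1

### A.1 The Bound for One Sample

For i.i.d. points $\mathbf x_1,\dots,\mathbf x_m$ and independent uniform signs $\sigma_j$, let $\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_j\sigma_jg(\mathbf x_j)$. We cite only two facts, both from Mohri, Rostamizadeh, and Talwalkar (2018).

- **Theorem 3.3.** If the functions in $\mathcal G$ take values in $[0,1]$ and $s>0$, then with probability at least $1-e^{-s^2}$, every $g\in\mathcal G$ satisfies $\mathbb Eg-\frac1m\sum_jg(\mathbf x_j)\le2\mathfrak R_m(\mathcal G)+s/\sqrt{2m}$.
- **Lemma 5.7.** For a real-valued class $\mathcal G$ and a $\rho$-Lipschitz $\phi:\mathbb R\to\mathbb R$, we have $\mathfrak R_m(\phi\circ\mathcal G)\le\rho\,\mathfrak R_m(\mathcal G)$.

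**Lemma 1 (Standard kernel bound).** *Suppose $\|\Phi(\mathbf x)\|\le r$, and let $\phi:[-\Lambda r,\Lambda r]\to[0,B]$ be $\rho$-Lipschitz. Put*
$$Z=\sup_{\|\mathbf w\|\le\Lambda}\Big|\mathbb E\,\phi(\langle\mathbf w,\Phi(\mathbf x)\rangle)-\frac1m\sum_{j=1}^m\phi(\langle\mathbf w,\Phi(\mathbf x_j)\rangle)\Big|.$$
*Then $\Pr\big[\sqrt m\,Z>2\rho\Lambda r+Bs/\sqrt2\big]\le2e^{-s^2}$ for all $s>0$.*

*Proof.* The linear class has complexity
$$\frac\Lambda m\,\mathbb E\Big\|\sum_j\sigma_j\Phi(\mathbf x_j)\Big\|\le\frac\Lambda m\Big(\sum_j\mathbb E\|\Phi(\mathbf x_j)\|^2\Big)^{1/2}\le\frac{\Lambda r}{\sqrt m}.$$
Extend $\phi$ to $\mathbb R$ by its endpoint values, and apply the two facts to the compositions of this class with $\phi/B$ and with $1-\phi/B$. ∎

### A.2 Averaging with Random Counts

**Lemma 2 (Averaging).** *Let $c$ range over a finite set. Suppose $N_c$ is binomial with mean $\mu_c>0$, and $W_c\ge0$ satisfies $\Pr[W_c>s\mid N_c]\le2e^{-s^2}$ for all $s>0$. The pairs $(N_c,W_c)$ may be arbitrarily dependent. For constants $a_c\ge0$ and $L>0$, the event*
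$$E=\Big\{\text{all }N_c\ge1\ \text{ and }\ \sum_c\frac{a_cW_c}{\sqrt{N_c}}>\frac32\sqrt L\sum_c\frac{a_c}{\sqrt{N_c}}\Big\}$$
*has probability at most $5e^{-L}$.*

*Proof.* If all $a_c$ vanish, $E$ is empty. Otherwise, rescale so that $\sum_ca_c/\sqrt{\mu_c}=1$, and put
$$U=\sum_{c:\,N_c\ge1}\frac{a_c}{\sqrt{N_c}}\,e^{8W_c^2/9},\qquad V=\sum_c\frac{a_c\sqrt{N_c}}{\mu_c}.$$
The tail bound gives
$$\mathbb E\big[e^{8W_c^2/9}\mid N_c\big]\le1+\int_1^\infty2v^{-9/8}\,dv=17.$$
For $N\sim\mathrm{Bin}(n,p)$ with mean $\mu$, we have $\mathbb E\frac1{N+1}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1\mu$. By concavity of the square root,
$$\mathbb E\big[N^{-1/2};\,N\ge1\big]\le\mathbb E\sqrt{\frac2{N+1}}\le\sqrt{\frac2\mu},\qquad \mathbb E\sqrt N\le\sqrt\mu .$$
Hence $\mathbb EU\le17\sqrt2<25$ and $\mathbb EV\le1$.

On $E$, let $A=\sum_ca_c/\sqrt{N_c}$. Jensen's inequality for $w\mapsto e^{8w^2/9}$, with weights $a_c/(A\sqrt{N_c})$, gives $U\ge Ae^{2L}$. Cauchy–Schwarz gives $AV\ge(\sum_ca_c/\sqrt{\mu_c})^2=1$. Thus $UV\ge e^{2L}$ on $E$, and
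$$e^L\Pr[E]\le\mathbb E\sqrt{UV}\le\sqrt{\mathbb EU\cdot\mathbb EV}\le5.\qquad∎$$

### A.3 Proof of Theorem 1

Let $c=(k,\pm)$ range over labels and signs, and let $i$ denote the task of $k$. Write $N_c=N_k^\pm$, and similarly $\rho_c,\phi_c,P_c,\widehat P_c$. When $N_c\ge1$, define
$$Z_c=\sup_{f\in\mathcal F}\big|\mathbb E_{P_c}\phi_c(f_k)-\mathbb E_{\widehat P_c}\phi_c(f_k)\big|,\qquad W_c=\frac{\sqrt2}B\big(\sqrt{N_c}\,Z_c-2\rho_c\Lambda r^i\big)_+ .$$
When $N_c=0$, set $W_c=0$.

Condition on the values of the single label $k$ throughout $\mathbb D^i$. This fixes $N_c$ and the margins of label $k$, and the $N_c$ relevant inputs are then i.i.d. from $P_c$. Lemma 1 therefore gives $\Pr[W_c>s\mid N_c]\le2e^{-s^2}$. Also, $N_c$ is binomial with positive mean.

Apply Lemma 2 with $a_c=b^i/K^i$ and $L=\log(6/\delta)$, so that $\Pr[E]<\delta$. Suppose $E$ does not occur. We may assume all $N_c\ge1$, as the claim is trivial otherwise. Since the loss is the sum of its positive and negative terms,
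$$\begin{aligned}\sum_ib^iZ^i\le\sum_ca_cZ_c&\le\sum_c\frac{a_c}{\sqrt{N_c}}\Big(2\rho_c\Lambda r^i+\frac{BW_c}{\sqrt2}\Big)\\&\le\sum_c\frac{a_c}{\sqrt{N_c}}\Big(2\rho_c\Lambda r^i+\frac{3B}2\sqrt{L/2}\Big)\\&\le\sum_i\frac{b^i}{K^i}\sum_{k\in\mathbb K^i}\frac{2\Lambda r^i(\rho_k^++\rho_k^-)+3B\sqrt{L/2}}{\sqrt{n^i\tau_k}}\\&\le\frac12\sum_ib^i(\epsilon^i+\xi^i).\end{aligned}$$
The third line uses $N_k^\pm\ge n^i\tau_k$. The last uses that the mean of the numbers $\tau_k^{-1/2}$ is at most their root mean square. ∎

## Appendix B: Proof of Theorem 2

Fix $i<t$ and $f,F\in\mathcal F$. Let $h$ agree with $F$ on the labels in $\mathbb K^i$ and with $f$ on all other labels. Then $h\in\mathcal F$ by (1), and $\widehat R_t(f,h)=0$ because $\mathbb K^i\cap\mathbb K^t=\emptyset$. By (2),
$$\widehat R_i(f)-\widehat R_i(F)\le\widehat R_i(f,h)=\widehat R_i(f,h)-\widehat R_t(f,h)\le\mathtt{disc}(\mathbb D^i,\mathbb D^t).$$
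Together with the definitions of $\psi^i$ and $Z^i$, this gives
$$\begin{aligned}R_i(f)&\le R_i(F)+\psi^i,\\R_i(f)&\le R_i(F)+\mathtt{disc}(\mathbb D^i,\mathbb D^t)+2Z^i,\\R_i(f)&\le\widehat R_i(f)+Z^i.\end{aligned}$$
Weight these by $\alpha^i,\beta^i,\gamma^i$, sum over $i<t$, and add $R_t(f)\le\widehat R_t(f)+Z^t$. We obtain
$$\sum_{i=1}^tR_i(f)\le G+Z^t+\sum_{i<t}(\gamma^i+2\beta^i)Z^i .$$
Theorem 1 with $b^t=1$ and $b^i=\gamma^i+2\beta^i$ proves (4), on an event that does not depend on $f$ or $F$. Since $B\ge1$ and $\psi^t\ge0$, bound (5) follows term by term.

Finally, $n^i$ and $\tau_k$ enter (3) only through the products $n^i\tau_k$ in denominators. Both $\tilde n^i\tau_k$ and the minority count of label $k$ in $\mathbb M^i$ are at most $n^i\tau_k$. Substituting either one can only enlarge the bounds. ∎

For the memory version in Remark (2), the margins may still be computed from the stored counts when the memory indices are drawn independently of the data. In A.3, one then conditions on these indices as well as on label $k$ throughout $\mathbb D^i$.

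## Appendix C: Two Readings That Fail

This appendix is not used in the proofs. It explains the form in which Theorem 2 is stated.

Consider a task whose two labels $y_1,y_2$ are independent fair bits, with input $x=2y_2-1$. Use the linear kernel, $\Lambda=r=1$, and all margins equal to $1$. Then $\phi_k^\pm(z)=2\mp z$ on $[-1,1]$, so $\rho_k^\pm=1$ and $B=3$.

The predictor $f^\star(x)=(x,x)$ has risk $4$ on label 1 and risk $2$ on label 2, so $R(f^\star)=3$. Call a sample *aligned* if half of its label vectors are $(0,0)$ and half are $(1,1)$. On an aligned sample, $\widehat R(f^\star)=2$. The zero predictor has risk and empirical risk $4$. Take $t=2$, and let the second task be a copy of the first with renamed labels.

**The extra sum in $\xi^i$.** Let $n^1=n^2=200$ and $\alpha^1=1$. Take $f=F=0$ on task 1 and $f=f^\star$ on task 2. Since $\gamma^1=0$, the confidence terms as originally printed vanish, and the claim becomes
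$$R_2(f^\star)\le\widehat R_2(f^\star)+\epsilon^2 .$$
On an aligned sample $\epsilon^2=0.8$, so this reads $3\le2.8$. Aligned samples have positive probability, and the claim fails for every $\delta$ below that probability.

**Empirical risk on a WRU memory.** Fix an even memory size $m$, and first suppose both target ratios equal $1$. The greedy objective is a sum over labels.

- At $a$ positives and $a$ negatives, adding a negative costs $1/(a+1)$, while adding a positive costs $1/a$ (infinite if $a=0$).
- At $a$ positives and $a+1$ negatives, adding a positive costs $0$, while adding a negative costs $2/(a+2)$.

So WRU alternates between $(0,0)$ and $(1,1)$ as long as these are available. The finitely many comparisons are strict, so they persist for target ratios close to $1$. By the law of large numbers, the memory is aligned with probability tending to one as $n^1=n^2\to\infty$.

Now take $\gamma^1=1$, with $f=f^\star$ on task 1 and $f=0$ on task 2. If $\widehat R_1$ were evaluated on this memory, (5) would assert
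$$1\le\epsilon^1+\xi^1+\epsilon^2+\xi^2=O\Big(\sqrt{\log(6/\delta)/m}\Big),$$
which is false for large $m$. Hence, for WRU, the empirical risk on $\mathbb D^i$ in the theorem cannot in general be replaced by the empirical risk on $\mathbb M^i$.
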